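\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\ProofOf}[1]{\medbreak\noindent\textit{#1:}\ \ }
\newcommand{\qed}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\uh}{\underline{h}}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Short Proofs for the Q-ODE and the Constraint Geometry of
Convex Q-Learning in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Mathias, Meyn and Kalsi formulated convex Q-learning for finite-horizon
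control in continuous time. Their theory consists of a boundedness theorem for
the constraint region and a comparison principle for an equation called the
Q-ODE. This note revisits both, with the following conclusions:
\begin{enumerate}
\item The boundedness theorem follows, at full strength, from one two-sided
inequality and one integration. The proof also bounds the radius of the region
from above and below.
\item The comparison principle $H\ge H^\star$ is false as stated: it is valid
exactly at optimal inputs. The same integration proves the sharp replacement
$H\ge-\sigma J^\star$, without Gr\"onwall's inequality, an optimal policy, or a
solution of the Hamilton-Jacobi-Bellman equation.
\item The Q-ODE does identify $H^\star$ when it is imposed as an equality,
among functions with a well-posed greedy policy.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider a control system with state in $\R^n$ and input in $\R^m$,
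\begin{equation}
\tfrac{d}{dt}x_t=F(x_t,u_t,t),
\label{e:dyn}
\end{equation}
and fix a horizon $T>0$. A \emph{trajectory} is a solution of \eqref{e:dyn}
with continuous input on an interval $[t_0,T]$, where $0\le t_0\le T$. The
cost-to-go is
\begin{equation}
J^\star(x,t_0)=\inf\Bigl\{\int_{t_0}^T c(x_t,u_t,t)\,dt+J_0(x_T)\Bigr\},
\label{e:J}
\end{equation}
with the infimum taken over trajectories satisfying $x_{t_0}=x$. The functions
$F$ and $c$ are continuous, and $c$ and $J_0$ are non-negative.

Lu, Mathias, Meyn and Kalsi \cite{LMMK} approach this problem without a model.
A candidate function $H(x,u,t)$ is evaluated along observed trajectories, passed
through a first-order filter with rate $\sigma>0$, and required to satisfy an
inequality. They make two main theoretical claims. The first
\cite[Props.~3.2 and~3.3]{LMMK} determines when the resulting constraint region
is bounded for a linear function class. The second \cite[Prop.~2.1]{LMMK} is
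that a candidate satisfying the inequality along all trajectories dominates a
function $H^\star$ built from the Hamilton-Jacobi-Bellman (HJB) equation.

Two observations settle both claims. The costs enter the constraint only through
a non-negative term that does not depend on the candidate. Also, the constraint
keeps the state of the filter below the candidate, so the filter equation can be
integrated directly.

\head{Contributions}
\begin{enumerate}
\item Theorem~\ref{t:main} contains all of \cite[Props.~3.2 and~3.3]{LMMK},
including the equivalence established in the course of their proofs. The
original argument normalizes an unbounded sequence of parameters, extracts a
subsequence, and passes to the limit under an integral. A separate argument
gives the converse. Here the pointwise inequality \eqref{e:sandwich} gives both
directions, along with bounds on the radius.

\item The second claim cannot be proved as stated, because it fails for a scalar
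linear-quadratic problem. Prop.~\ref{t:compare} proves its conclusion at every
triple $(x,u,t)$ where it is true, and disproves it at all the others. The lower
bound comes from Lemma~\ref{t:int}, whose proof is one line. The same lemma with
zero costs supplies the exploration step of Theorem~\ref{t:main}.

\item Prop.~\ref{t:equal} restores a model-free characterization of $H^\star$.
It is not needed for the other results.
\end{enumerate}

\head{Related Research}
Convex Q-learning originates with Mehta and Meyn \cite{MM}. The Q-ODE, the
constraint region and the exploration conditions studied below are all from
\cite{LMMK}. A conference version appeared as \cite{LMMK2}. Its text has not
been checked for this note, and all comments here refer to the arXiv version.

Boundedness was studied in discrete time in \cite{LMMN}, by the method of
normalized sequences, and for Markov decision processes in \cite{LM}. Conditions
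for a finite optimal value over a possibly unbounded region are obtained by
duality in \cite{FML,MPSDL}.

Several ingredients used here are known. Monotonicity of the filter in the
absence of costs appears in the proof of \cite[Prop.~3.2]{LMMK}, and has a
discrete counterpart in \cite[Lemma~2.3]{LMMN}. Lemma~\ref{t:int} keeps the
costs in that calculation, which turns it into a verification argument of the
classical kind. The function $G$ of Section~\ref{s:convex} occurs as a limit in
\cite{LMMK}. It is a recession function, and its connection with bounded
sublevel sets is standard \cite[Sect.~8]{Rock}, although that theory is not
invoked. The short argument for the covariance matrix is essentially the one in
\cite{LMMK}. Finally, Prop.~\ref{t:equal} is a filtered, deterministic relative
of the characterizations of the advantage function in \cite{Baird,LS,JZ}.

\head{Organization}
Section~\ref{s:hjb} describes the Q-ODE, the counterexample and the corrected
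comparison principle. Section~\ref{s:convex} states the boundedness theorem, and
Section~\ref{s:conc} concludes. Complete proofs are in the Appendix. No result
of \cite{LMMK} is assumed.

\section{HJB Representations and Comparison}
\label{s:hjb}

We say that \emph{the HJB equation holds} if $J^\star$ is continuously
differentiable and, for each $(x,t)$,
\begin{equation}
\min_u Q^\star(x,u,t)=0,\qquad\text{where}\quad
Q^\star:=c+\partial_xJ^\star\cdot F+\partial_tJ^\star .
\label{e:hjb}
\end{equation}
An input $u$ is \emph{optimal at $(x,t)$} if $Q^\star(x,u,t)=0$. The function to
be learned in \cite{LMMK} is
\[
H^\star:=-\sigma J^\star+Q^\star .
\]

\head{Q-ODE}
A \emph{candidate} is a continuous function
$H\colon\R^n\times\R^m\times[0,T]\to\R$ for which $\uH(x,t):=\min_uH(x,u,t)$
exists. Signals along a trajectory are indexed by the time to go,
$r=T-t\in[0,T-t_0]$:
\[
h_r:=H(x_t,u_t,t),\qquad \uh_r:=\uH(x_t,t),\qquad c_r:=c(x_t,u_t,t).
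\]
The filtered candidate and the filtered cost are
\begin{equation}
\clH_r:=\sigma\int_0^re^{-\sigma(r-s)}h_s\,ds,\qquad
b_r:=\sigma e^{-\sigma r}J_0(x_T)+\sigma\int_0^re^{-\sigma(r-s)}c_s\,ds\ \ge0 .
\label{e:filters}
\end{equation}
Their difference $y:=\clH-b$ is the unique solution of the linear equation
\begin{equation}
\tfrac{d}{dr}y_r=\sigma(h_r-y_r)-\sigma c_r,\qquad y_0=-\sigma J_0(x_T).
\label{e:ode}
\end{equation}
The Q-ODE is the requirement that $\uh$ solve this equation. The \emph{Bellman
error} measures its failure to do so:
\begin{equation}
\clB_r:=y_r-\uh_r=\clH_r-\uh_r-b_r .
\label{e:B}
\end{equation}
A candidate is \emph{feasible} if $\clB_r\le0$ for all $r$ along all
trajectories. This is the hypothesis of \cite[Prop.~2.1]{LMMK}.\footnote{All
starting times $t_0$ are allowed, as in \eqref{e:J}. Otherwise the hypothesis
would say nothing about pairs $(x,t)$ that are unreachable from time~$0$.
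Allowing only $t_0=0$ gives the same notion whenever solutions with constant
input extend backward to time~$0$. The counterexample applies under either
reading.} The conclusion claimed there is that $H\ge H^\star$ everywhere,
provided the HJB equation holds and its minimizer defines an optimal policy.

\head{A counterexample}
Take $n=m=1$, $F=u$, $c=x^2+u^2$ and $J_0=x^2$. Since
$\frac{d}{dt}x_t^2=2x_tu_t$, a trajectory starting from $(x,t_0)$ has cost
$x^2+\int_{t_0}^T(x_t+u_t)^2\,dt$. Hence $u=-x$ is an optimal policy, the HJB
equation holds with $J^\star=x^2$, and
\[
H^\star(x,u,t)=(x+u)^2-\sigma x^2 .
\]
The candidate $H\equiv0$ is feasible, because its Bellman error is $-b_r\le0$.
However, $H(0,1,t)=0<1=H^\star(0,1,t)$.

The Gr\"onwall argument in \cite{LMMK} does give $H\ge H^\star$ along optimal
trajectories. The gap is in its last step, which requires an optimal trajectory
through every triple $(x,u,t)$. There is none when $u$ is not optimal at
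$(x,t)$. The sharp statement is as follows.

\begin{proposition}
\label{t:compare}
\mbox{}
\begin{enumerate}
\item Every feasible $H$ satisfies
$H(x,u,t)\ge\uH(x,t)\ge-\sigma J^\star(x,t)$ for all $x,u,t$.
\item If the HJB equation holds, then $H^\star$ has zero Bellman error, and
$-\sigma J^\star+\lambda Q^\star$ is feasible for each $\lambda\in[0,1]$.
\item If the HJB equation holds, then the inequality
$H(x,u,t)\ge H^\star(x,u,t)$ is valid for every feasible $H$ if and only if $u$
is optimal at $(x,t)$.
\end{enumerate}
\end{proposition}

So when the HJB equation holds, the least feasible function is
$-\sigma J^\star$, which does not depend on the input. The dependence of
$H^\star$ on the input is recovered by requiring equality.

\begin{proposition}
\label{t:equal}
Suppose that the HJB equation holds, and that $H$ is a candidate with
$\clB\equiv0$ along every trajectory. Suppose also that
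$\uH(x,t)=H(x,\phi(x,t),t)$ for a continuous feedback law $\phi$, and that
$u_t=\phi(x_t,t)$ generates a trajectory from every initial state and time.
Then $H=H^\star$.
\end{proposition}

\section{Convex Q-Learning}
\label{s:convex}

Now fix a single training trajectory on $[0,T]$, a tolerance $\Tol>0$, and a
linear function class $H^\theta=\theta^\intercal\psi$ with $\theta\in\R^d$. A
superscript $\theta$ marks the signals of Section~\ref{s:hjb} obtained from
$H^\theta$. Write $\avg{f}:=\frac1T\int_0^Tf_r\,dr$ and $[a]_+:=\max(a,0)$. The
algorithm of \cite{LMMK} minimizes a linear function of $\theta$ over
\begin{equation}
\Theta:=\bigl\{\theta\in\R^d:\avg{[\clB^\theta]_+}\le\Tol\bigr\}.
\label{e:Theta}
\end{equation}

\subsection{Exploration and Boundedness}

\head{Assumption A:}
The basis $\psi$ is continuous. For each $\theta$ the minimum defining
$\uH^\theta$ exists, and $\uh^\theta_r$ is continuous in $r$.

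\smallskip
This is implied by Assumption~A1 of \cite{LMMK}, under which $\psi$ is $C^1$ and
each minimum is attained by a continuous feedback law.

Let $\psi_t:=\psi(x_t,u_t,t)$, and let
$\Sigma:=\avg{\psi\psi^\intercal}-\avg{\psi}\avg{\psi}^\intercal$ be the
covariance of this signal over $[0,T]$. Three notions of exploration are
considered in \cite{LMMK}:

\head{Condition E1:}
For each $v\ne0$ there is $t\in[0,T]$ with $v^\intercal\psi_t<0$.

\head{Condition E2:}
For each $v\ne0$ there is $r\in[0,T]$ with $\clH^v_r>\uh^v_r$.

\head{Condition E3:}
$\Sigma$ is positive definite.

\smallskip
Condition E1 says that no half space $\{z:v^\intercal z\ge0\}$ contains the path
$\{\psi_t\}$. Condition E2 is quantified by deleting the costs from the
constraint in \eqref{e:Theta}:
\[
G(\theta):=\avg{[\clH^\theta-\uh^\theta]_+},\qquad
\gamma:=\inf_{\|v\|=1}G(v).
\]

\begin{theorem}
\label{t:main}
Under Assumption A:
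\begin{enumerate}
\item $\Theta$ is bounded $\iff$ $\gamma>0$ $\iff$ Condition E2 holds. In this
case,
\begin{equation}
\frac{\Tol}{\gamma}\ \le\ \sup_{\theta\in\Theta}\|\theta\|\ \le\
\frac{\Tol+\avg{b}}{\gamma}.
\label{e:radius}
\end{equation}
\item Condition E1 implies Conditions E2 and E3. In particular, it implies that
$\Theta$ is bounded.
\end{enumerate}
\end{theorem}

The two bounds in \eqref{e:radius} coincide when the costs vanish. Beyond
calculus, the proof uses only that a finite convex function on $\R^d$ is
continuous, and so attains its minimum on the unit sphere.

\section{Conclusions}
\label{s:conc}

The costs have no influence on whether the constraint region is bounded. A
single constant $\gamma$ decides this and sets the scale of the region.

The inequality form of the Q-ODE characterizes the cost-to-go, but not
$H^\star$. Minimizing an average of $H$ over all feasible functions therefore
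need not reveal an optimal policy. This does not contradict the experiments in
\cite{LMMK}, where a model is used to tie the input dependence of $H^\theta$ to
a value function approximation. It does raise the question of which model-free
function classes force the minimizer to have a useful greedy policy.

\appendix
\section{Appendix}

Along a trajectory, let $L_r:=J_0(x_T)+\int_0^rc_s\,ds$ denote the cost incurred
from time $T-r$ onward.

\begin{lemma}
\label{t:int}
For any candidate and any trajectory,
\begin{equation}
y_r+\sigma L_r=\sigma\int_0^r(h_s-y_s)\,ds .
\label{e:int}
\end{equation}
If $\clB\le0$ along this trajectory, then $\uh_r\ge-\sigma L_r$ for all $r$.
\end{lemma}

\ProofOf{Proof}
Integrate \eqref{e:ode} to get \eqref{e:int}. If $\clB\le0$ then
$y\le\uh\le h$, so the integral is non-negative and
$\uh_r\ge y_r\ge-\sigma L_r$. \qed

\ProofOf{Proof of Prop.~\ref{t:compare}}
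For any trajectory starting from $(x,t)$, Lemma~\ref{t:int} gives
$\uH(x,t)\ge-\sigma L_{T-t}$. The infimum of $L_{T-t}$ over these trajectories
is $J^\star(x,t)$, which proves (i).

For (ii), note from \eqref{e:hjb} that each function
$-\sigma J^\star+\lambda Q^\star$ with $\lambda\in[0,1]$ has minimum
$-\sigma J^\star$ over $u$. In particular $Q^\star=H^\star-\uH^\star$. By the
chain rule, with $t=T-r$,
\[
\tfrac{d}{dr}\uh^\star_r=\sigma\tfrac{d}{dt}J^\star(x_t,t)
=\sigma(h^\star_r-\uh^\star_r)-\sigma c_r,\qquad
\uh^\star_0=-\sigma J_0(x_T).
\]
This is \eqref{e:ode}, so $H^\star$ has zero Bellman error. Reducing $\lambda$
from $1$ leaves $\uh$ and $b$ unchanged and cannot increase $\clH$, since
$Q^\star\ge0$. The error \eqref{e:B} thus remains non-positive.

For (iii), parts (i) and (ii) show that the least value of $H(x,u,t)$ over
feasible $H$ is $-\sigma J^\star(x,t)=H^\star(x,u,t)-Q^\star(x,u,t)$. This is at
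least $H^\star(x,u,t)$ exactly when $Q^\star(x,u,t)=0$. \qed

\ProofOf{Proof of Prop.~\ref{t:equal}}
Along a trajectory generated by $\phi$ from $(x,t)$ we have $y=\uh=h$. Hence
\eqref{e:int} gives $\uH(x,t)=-\sigma L_{T-t}\le-\sigma J^\star(x,t)$. Together
with Prop.~\ref{t:compare}\,(i), this shows that $\uH=\uH^\star$. Both $H$ and
$H^\star$ have zero Bellman error, so they produce the same signal $y$ along
every trajectory. Solving \eqref{e:ode} for $h$ shows that $H=H^\star$ along
every trajectory of positive length.

It remains to start a trajectory from a given triple $(x,u,t)$ with $t<T$. The
case $t=T$ then follows by continuity. For $0<\varepsilon\le T-t$, use the
feedback law
\[
(z,s)\mapsto\phi(z,s)+\bigl(1-\tfrac{s-t}{\varepsilon}\bigr)
\bigl(u-\phi(x,t)\bigr),\qquad t\le s\le t+\varepsilon .
\]
The closed-loop vector field is continuous, and is bounded for $\|z-x\|\le1$ by
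a constant $M$ independent of $\varepsilon$. If $\varepsilon M\le1$, Peano's
existence theorem gives a solution on $[t,t+\varepsilon]$ starting from $x$.
Continue it to time $T$ using $\phi$. The resulting input is continuous and
equals $u$ at time $t$. \qed

\ProofOf{Proof of Theorem~\ref{t:main}}
(i) For fixed $r$, the quantity $\clH^\theta_r-\uh^\theta_r$ is a maximum over
$u$ of linear functions of $\theta$. So $G$ is convex and positively
homogeneous. It is finite by Assumption~A, hence continuous, and
$\gamma=G(v^\circ)$ for some unit vector $v^\circ$. The integrand defining
$G(v)$ is continuous and non-negative, so E2 says that $G(v)>0$ for all $v\ne0$.
That is, E2 is equivalent to $\gamma>0$.

Since $b\ge0$, the definition \eqref{e:B} gives
\begin{equation}
[\clB^\theta_r]_+\ \le\ [\clH^\theta_r-\uh^\theta_r]_+\ \le\
[\clB^\theta_r]_++b_r .
\label{e:sandwich}
\end{equation}
Average over $r$. The right inequality shows that
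$\gamma\|\theta\|\le G(\theta)\le\Tol+\avg{b}$ for each $\theta\in\Theta$. The
left shows that $\omega v^\circ\in\Theta$ whenever $\omega\ge0$ and
$\omega\gamma\le\Tol$. If $\gamma>0$ these statements give \eqref{e:radius}. If
$\gamma=0$, the second shows that $\Theta$ contains a ray.

(ii) Assume E1, and suppose that $\clH^v\le\uh^v$ on $[0,T]$. This says that
$H^v$ has non-positive Bellman error when $c$ and $J_0$ are replaced by zero.
Lemma~\ref{t:int}, applied with these costs, gives
$v^\intercal\psi_{T-r}=h^v_r\ge\uh^v_r\ge0$ for all $r$. Hence $v=0$, and E2
holds.

Finally, let $v\ne0$. Condition E1 applied to $v$ and $-v$ shows that the
continuous function $t\mapsto v^\intercal\psi_t$ takes both signs. Its variance
$v^\intercal\Sigma v$ is therefore positive, which is E3. \qed

\end{document}
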